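# How Many Error Types Must a PAC-Bayes Bound Pay For?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes bound of Adams, Shawe-Taylor and Guedj controls the distribution of $M$ error types at a cost roughly linear in $M$. For a fixed randomised predictor the true cost is the $\chi^2$-information between an example and its error type, which can be small even when $M$ is infinite. We ask how far $M$ can be replaced by this information. If the randomness lies inside soft hypotheses, it can be replaced outright with no loss in the constants, which gives a bound for continuous errors. If the randomness comes from the posterior, it cannot. For posteriors of bounded density the price is a factor of order exactly $\ln M$. Our main result is that, under the usual Kullback-Leibler penalty, no power of $\ln M$ suffices: the price is at least $\exp((\ln\ln M)^{2-o(1)})$. In total variation, a factor $O(\sqrt M)$ is always enough.

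## 1 Introduction

PAC-Bayes bounds certify the risk of a stochastic predictor $Q$ through its empirical risk and its divergence from a prior $P$. Adams, Shawe-Taylor and Guedj [1] extend Maurer's bound [2] from a scalar risk to the vector $R_D(Q)$ of probabilities of $M$ error types. With probability at least $1-\delta$ over a sample $S$ of size $m$, every $Q$ satisfies
$$\mathrm{kl}\big(R_S(Q)\|R_D(Q)\big)\le\frac1m\Big[\mathrm{KL}(Q\|P)+\ln\frac{\eta(m,M)}\delta\Big],\tag1$$
where, for $m\ge M$, $\ln\eta(m,M)$ has order $M$ up to logarithms. This controls every weighting of the types, even one chosen after seeing the data. They justify the cost $M$ by noting that the left side also depends on $M$, and they leave open how to treat continuous errors without discretising.

For deterministic predictors that justification is sound. A randomised predictor, however, spreads each example over many types, and its empirical error distribution can converge much faster. If $Q$ is fixed in advance, $M$ can be replaced by the $\chi^2$-information $\chi(Q)$ between the example and the error type. One would therefore hope for a bound of order $(\mathrm{KL}(Q\|P)+\chi(Q))/m$, perhaps with logarithmic factors.

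**Two sources of randomness.** The framework of [1] distinguishes soft hypotheses, which output distributions, from stochastic predictors, which draw a hypothesis from $Q$. The answer depends on this distinction. The table shows what replaces $M$, suppressing additive constants and the confidence term.

| Source of randomness | Cost | Result |
|---|---|---|
| Soft hypotheses | $\mathbb E_{h\sim Q}\chi(h)$, with no dependence on $M$ | Theorem 2 |
| Posterior of bounded density | $(1+\chi(P))\ln M$, and the logarithm is needed | Proposition 4 |
| General posterior | more than $(\mathrm{KL}+\chi(Q))(\ln M)^C$ for every $C$ | Theorem 1 |
| General posterior | at most $\sqrt{M(1+\mathrm{KL}+\chi(Q))}$ | Corollary 3 |

The first row concerns kl. The others concern squared total variation, so their lower bounds also apply to kl.

**Relation to previous results.** Agrawal [3] and Guo and Richardson [4] bound the moment generating function of the multinomial kl in terms of the alphabet size. Our Lemma 7 extends the bound of [4] to arbitrary noisy observations. That $\chi^2$-information governs the *expected* divergence of a smoothed empirical measure is known from soft covering and from Goldfeld et al. [5].

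The lower bound borrows from private information retrieval. Masking characters by a random shift is due to Yekhanin [6] and Efremenko [7]. Testing a Hamming weight modulo several primes goes back to Barrington, Beigel and Rudich [8] and Grolmusz [9]. Our posterior stores a hint, as the client does in Corrigan-Gibbs and Kogan [10]. Closest in spirit is the work of Briët, Dvir and Gopi [11], who relate locally decodable codes to slow laws of large numbers.

We need a short hint together with a server that returns a single symbol. The protocol of Dvir and Gopi [12], in which both servers return vectors, does not directly provide this. A recent preprint [13] obtains two- and three-server retrieval with quasi-polylogarithmic communication. Our construction does not use it, and we claim no new result about retrieval.

**Outline.** Section 2 sets up notation and Section 3 states the results. Section 4 builds overfitting posteriors from matrices of characters, and Section 5 supplies the matrix needed for Theorem 1. Section 6 proves the upper bounds, except for Proposition 4, which is proved in the appendix. Section 7 lists what remains open.

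## 2 Notation

Examples $z=(x,y)\in\mathcal X\times\mathcal Y$ have law $D$, and $S=(z_1,\dots,z_m)\sim D^m$. A map $\tau:\mathcal Y^2\to\mathcal E$ assigns an error type to each prediction and label. The type space $\mathcal E$ has a countably generated $\sigma$-algebra, and all maps are jointly measurable. The setting of [1] is $\mathcal E=[M]$.

A *simple* hypothesis outputs a label, and a *soft* one outputs a distribution over labels. In either case, let $W_h(z)$ be the law of $\tau(\hat y,y)$ for $\hat y\sim h(x)$, and put $W_Q(z)=\mathbb E_{h\sim Q}W_h(z)$. The true and empirical error distributions are
$$R_D(Q)=\mathbb E_{z\sim D}W_Q(z),\qquad R_S(Q)=\frac1m\sum_{i=1}^mW_Q(z_i),$$
and likewise for $h$ or for any Markov kernel $W$ from examples to types. We write kl for the Kullback-Leibler divergence on $\mathcal E$, and $\Delta_S(Q)$ for the total variation distance between $R_S(Q)$ and $R_D(Q)$. For $M$ types,
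$$\Delta_S(Q)=\max_{\ell\in[0,1]^M}\ell\cdot\big(R_D(Q)-R_S(Q)\big).$$
Pinsker's inequality gives $\mathrm{kl}(R_S(Q)\|R_D(Q))\ge2\Delta_S(Q)^2$.

The *$\chi^2$-information* of a kernel is $\chi(W)=\mathbb E_z\,\chi^2(W(z)\|R_D(W))$. We abbreviate $\chi(h)=\chi(W_h)$ and $\chi(Q)=\chi(W_Q)$. For $M$ types and $p=R_D(W)$,
$$1+\chi(W)=\sum_{j:p_j>0}\frac{\mathbb E_zW_j(z)^2}{p_j}\le\sum_j\sup_zW_j(z)\le M.\tag2$$
The first inequality also holds for densities, with integrals in place of sums. For simple $h$, the number $1+\chi(h)$ counts the types of positive probability. By convexity $\chi(Q)\le\mathbb E_{h\sim Q}\chi(h)$, and the two sides can be as far apart as $0$ and $M-1$.

Finally, for $a\ge0$ and $0<t\le1$, let
$$g_m(t,a)=\sum_{k=0}^m\binom mk\Big(\frac tm\Big)^k a(a+1)\cdots(a+k-1),\qquad g_m(t,\infty)=\infty.$$
Since $\binom mk\le m^k/k!$, we have $g_m(t,a)\le(1-t)^{-a}$ for $t<1$, and $g_m(1,a)\le\prod_{k=1}^m(1+a/k)\le(em)^a$. By [4, Theorem 1], $g_m(1,M-1)$ equals the constant $\eta(m,M)$ in (1).

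## 3 Main results

Our main result gives posteriors whose error types reveal almost nothing about the example and whose divergence from the prior is far below $m$, but which overfit by a constant.

**Theorem 1.** *Let $\varepsilon>0$. For all sufficiently large $M$ there are a sample size $m\le M$, a finite learning problem with $M$ error types and simple hypotheses, and a prior $P$ with $\chi(P)=0$, such that the following holds. For every sample $S$ there are a posterior $Q$ and a weighting $\ell\in\{0,1\}^M$ with*
$$\chi(Q)\le1,\qquad 1+\mathrm{KL}(Q\|P)\le m\exp\big(-(\ln\ln M)^{2-\varepsilon}\big),$$
$$\ell\cdot R_S(Q)=0,\qquad \ell\cdot R_D(Q)\ge\tfrac14.$$

Consequently, for any fixed $C$ and $\delta$, the inequality
$$\mathrm{kl}\big(R_S(Q)\|R_D(Q)\big)\le\frac{C\ln^C(mM)}m\Big[1+\mathrm{KL}(Q\|P)+\chi(Q)+\ln\frac1\delta\Big]\quad\text{for all }Q$$
fails with probability one on some problem. The failure is specific to controlling all weightings at once: for a fixed $\ell$, Maurer's bound applies with no dependence on $M$.

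With infinitely many types there is an elementary example. Take uniform labels on the circle $\mathbb R/\mathbb Z$, let the type be the residual $\hat y-y$, and let $P$ be uniform over constant predictors $\theta$. For an integer $a\ge1$, the posterior with density $1+\cos(2\pi a\theta)$ has $\mathrm{KL}(Q\|P)=1-\ln2$, $\chi(Q)=1/2$ and uniform $R_D(Q)$. By Dirichlet's approximation theorem, some $a$ puts every $ay_i$ as close to an integer as we like. Then $\Delta_S(Q)$ is arbitrarily close to $1/\pi$, whatever the sample size.

Randomness inside the hypotheses behaves quite differently.

**Theorem 2.** *Fix any type space, prior $P$, $t\in(0,1]$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{kl}\big(R_S(Q)\|R_D(Q)\big)\le\frac1{tm}\Big[\mathrm{KL}(Q\|P)+\mathbb E_{h\sim Q}\ln g_m\big(t,\chi(h)\big)+\ln\frac1\delta\Big].$$

Taking $t=1$ and using $\chi(h)\le M-1$ recovers (1). Taking $t=1/2$ gives a cost linear in $\mathbb E_{h\sim Q}\chi(h)$, with no logarithm. Theorem 1 shows that this expectation cannot be moved inside $\chi$.

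For soft hypotheses, Theorem 2 also answers the question of [1] about continuous errors. Suppose $h(x)=\mathcal N(f_h(x),\sigma^2)$, that $|f_h(x)-y|\le b$, and that the type is the residual. Then (2) gives $\chi(h)\le2b/(\sigma\sqrt{2\pi})$. The entire residual distribution is therefore controlled in kl, by a bound that does not involve $D$.

The randomness of the posterior does still save a square root.

**Corollary 3.** *With $M$ types and with probability at least $1-\delta$, every $Q$ satisfies*
$$m\,\Delta_S(Q)^2\le4\Big(1+\mathrm{KL}(Q\|P)+\ln\frac1\delta\Big)+6\sqrt{M\big(2+\mathrm{KL}(Q\|P)+\chi(Q)\big)}.$$

When $\mathrm{KL}(Q\|P)$ and $\chi(Q)$ are bounded, this is informative once $m$ has order $\sqrt M$. Bounding $\mathbb E_{h\sim Q}\Delta_S(h)$ cannot achieve that, because $\Delta_S(h)\ge1-m/M$ for any simple $h$ with uniformly distributed types.

Let $\rho(M)$ be the infimum of the factors $\rho$ such that, in every problem with $M$ types and with probability at least $1/2$, all $Q$ satisfy $m\Delta_S(Q)^2\le\rho\,(1+\mathrm{KL}(Q\|P)+\chi(Q))$. Theorem 1 and Corollary 3 give
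$$\exp\big((\ln\ln M)^{2-o(1)}\big)\le\rho(M)\le16\sqrt M.\tag3$$
For posteriors of bounded density we can identify the dependence on $M$ exactly.

**Proposition 4.** *With $M$ types and any $B\ge1$,*
$$\mathbb E_S\sup_{Q\le BP}\Delta_S(Q)\le4B\sqrt{\frac{(2+\chi(P))\lceil\ln2M\rceil}m}.$$
*Conversely, for $M\ge32$ and $m\ge\log_2M$ there is a problem with $\chi(P)=0$ in which, for $B=3$, the left side is at least $c\sqrt{(\ln M)/m}$. Here $c>0$ is absolute, and posteriors with $\chi(Q)\le1$ suffice.*

## 4 Construction of an overfitting posterior

We arrange for the error type to reveal one bit about the input. The posterior chooses which bit, and that choice must cost far less than a description of an arbitrary subset of the inputs.

**Proposition 5.** *Let $\mathbb F$ be a finite field, $G$ a finite abelian group and $\mathcal X$ a finite set. For each $x\in\mathcal X$, let $u_x\in G$ and let $\psi_x:G\to\mathbb F^*$ be a homomorphism. Suppose that $c\in\mathbb F^*$, that $V\subseteq\mathbb F^{\mathcal X}$ is a subspace containing the constants, and that*
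$$\big(\psi_{x'}(u_x)-c\,\mathbf 1[x=x']\big)_{x\in\mathcal X}\in V\quad\text{for every }x'\in\mathcal X.\tag4$$
*Then there are at most $4|\mathbb F||G|$ error types, a class of simple hypotheses on $\mathcal X$, and a prior $P$ with the following properties, whatever $D$ is. First, $\chi(P)=0$. Second, for every $U\subseteq\mathcal X$ there are a posterior $Q_U\le|V|\,P$ with $\chi(Q_U)\le1$ and a $\{0,1\}$-valued weighting $\ell_U$ such that*
$$\ell_U\cdot W_{Q_U}(x,y)=\tfrac12\mathbf 1[x\in U]\quad\text{for all }(x,y).$$

*Proof.* Let $k=\lceil\log_2|\mathbb F|\rceil$ and fix an injection $\iota:\mathbb F\to\mathbb F_2^k$. Take $\mathcal Y=\mathcal E=G\times\mathbb F_2^k\times\mathbb F_2$ and $\tau(\hat y,y)=\hat y$. There are $M=2^{k+1}|G|\le4|\mathbb F||G|$ types. For $(r,b,v)\in G\times\mathbb F_2^k\times V$, define
$$h_{r,b,v}(x)=\big(r+u_x,\ b,\ \langle b,\iota(v_x)\rangle\big).$$
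Let $P$ draw $(r,b,v)$ uniformly. Since $V$ contains the constants, $v_x$ is uniform in $\mathbb F$. The law of the output therefore does not depend on $x$, and $\chi(P)=0$.

Given $U$, put $\Phi=\sum_{x'\in U}\psi_{x'}$ and
$$v(r)_x=\sum_{x'\in U}\psi_{x'}(r)\big(\psi_{x'}(u_x)-c\,\mathbf 1[x=x']\big)=\Phi(r+u_x)-c\,\psi_x(r)\mathbf 1[x\in U].$$
By (4), $v(r)\in V$. Let $Q_U$ draw $(r,b)$ uniformly and set $v=v(r)$. Then $Q_U\le|V|P$. For every $x$, the first two output coordinates are uniform, so each type has probability at most $2/M$. Now (2) gives $\chi(Q_U)\le1$.

Finally, set $\ell_U(g,b,\beta)=\mathbf 1[\beta\ne\langle b,\iota(\Phi(g))\rangle]$. If $x\notin U$, then $v(r)_x=\Phi(r+u_x)$ and the loss is zero. If $x\in U$, these two field elements differ for every $r$, so the loss is one for exactly half of the vectors $b$. ∎

Since $\mathrm{KL}(Q_U\|P)\le\dim V\cdot\ln|\mathbb F|$, we need a matrix of characters of a small group that equals a nonzero multiple of the identity plus a matrix of low rank.

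The simplest instance proves the lower bound in Proposition 4. Let $L=\lfloor\log_2M\rfloor-3$, and take $\mathcal X=[L]$, $G=\mathbb F_2^L$ and $\mathbb F=\mathbb F_3$. Let $u_x$ be the $x$th basis vector and $\psi_x(g)=(-1)^{g_x}$. In $\mathbb F_3$ we have $\psi_{x'}(u_x)=1+\mathbf 1[x=x']$, so (4) holds with $V$ the constants. This uses $2^{L+3}\le M$ types, and $Q_U\le3P$.

Take uniform inputs, and let $N_x$ count the occurrences of $x$ in $S$. With $U=\{x:N_x<m/L\}$,
$$\Delta_S(Q_U)\ge\frac1{4m}\sum_x|N_x-m/L|.$$
Each $N_x$ has variance $\sigma^2\ge m/(2L)\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|N_x-m/L|\ge\sigma/\sqrt5$. Hence $\mathbb E\,\Delta_S(Q_U)\ge\sqrt{L/(160m)}$, as required.

## 5 Proof of the main lower bound

The proof has two parts. We first construct a function on the Boolean cube that has a simple multiplicative form and a long gap below the top term of its multilinear expansion. We then evaluate it on the agreement pattern of two strings. The multiplicative form keeps $G$ small, and the gap keeps $V$ small.

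Throughout this section, $k\ge3$ is an integer, $p$ ranges over the odd primes up to $k$, and $n=\prod_pp$. We use two classical facts. Chebyshev's estimate gives $k=O(\ln n)$. Linnik's theorem [14] gives a prime $q\equiv1\pmod n$ with $q\le n^{O(1)}$. All implied constants are absolute.

**Lemma 6.** *There are a finite field $\mathbb F$, an integer $d$, elements $\alpha_1,\dots,\alpha_d\in\mathbb F^*$, and elements $\omega_p\in\mathbb F$ with $\omega_p^p=1$, such that the function*
$$\Gamma(s)=\prod_{l=1}^d\alpha_l^{-s_l}\prod_p\omega_p^{\mathbf 1[p\text{ divides }s_1+\dots+s_d]},\qquad s\in\{0,1\}^d,$$
*has multilinear expansion*
$$\Gamma(s)=c\,s_1\cdots s_d+(\text{terms of degree at most }d-J),\qquad c\ne0,\quad J=\Big\lceil\frac n{2+\ln n}\Big\rceil.$$
*Moreover, $n\le d\le n^{O(n)}$ and $\ln\ln|\mathbb F|=O(\ln^2n)$.*

*Proof.* **Step 1: a functional that extracts one coefficient.** The field $\mathbb F_q$ contains $p\ge3$ distinct $p$th roots of unity. Choose one of them, $\omega_p$, outside $\{1,1-p\}$. The sequence $\gamma(w)=\prod_p\omega_p^{\mathbf 1[p\mid w]}$ has period $n$. On polynomials over any extension of $\mathbb F_q$, define a linear functional by $\Lambda(X^w)=\gamma(w)$. It vanishes on multiples of $X^n-1$.

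By the Chinese remainder theorem, the matrix $(\gamma(i+j))_{0\le i,j<n}$ is, up to permutations of rows and columns, the tensor product of the $p\times p$ matrices $\mathbf 1\mathbf 1^\top+(\omega_p-1)I$. These have determinants $(\omega_p-1)^{p-1}(\omega_p-1+p)\ne0$. Hence some $E_0\in\mathbb F_q[X]$ of degree below $n$ satisfies $\Lambda(E_0X^j)=\mathbf 1[j=n-1]$ for $0\le j<n$. By linearity,
$$\Lambda(E_0A)=\text{the coefficient of }X^{n-1}\text{ in }A,\qquad\text{whenever }\deg A\le n-1.\tag5$$
The polynomial $E_0$ is coprime to $X^n-1$. Indeed, if $f$ were a nonconstant common factor, then $A=X^{\deg f-1}(X^n-1)/f$ would have degree $n-1$ and satisfy $\Lambda(E_0A)=0$, contradicting (5).

**Step 2: a representative with few irreducible factors.** Add a constant multiple of $X^n-1$ to $E_0$ to obtain $E_1$ with $E_1(0)=1$. Let $H\in\mathbb F_q[X]$ be a uniformly random monic polynomial of degree $n$, and put
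$$E=E_1+X(X^n-1)H.$$
Then $E$ is monic of degree $2n+1$, congruent to $E_0$ modulo $X^n-1$, and coprime to $X(X^n-1)$.

Let $f$ be monic and irreducible of degree $i\le n$, with $f\nmid X(X^n-1)$. Since $H$ is uniform modulo $f$, the probability that $f$ divides $E$ is $q^{-i}$. There are at most $q^i/i$ such $f$. Also, $E$ has at most one irreducible factor of degree above $n$. The expected number of distinct irreducible factors is thus at most $1+\sum_{i\le n}1/i\le2+\ln n$. Fix $H$ such that the factorisation of $E$ into monic irreducibles is
$$E=\prod_{i=1}^rf_i^{\mu_i},\qquad r\le2+\ln n.$$
Let $\mathbb F$ be the splitting field of $E$. Its degree over $\mathbb F_q$ is the least common multiple of the $\deg f_i$, which is at most $(2n+1)^r$. Hence $\ln\ln|\mathbb F|=O(\ln^2n)$. Choose a root $\beta_i\in\mathbb F$ of each $f_i$. These roots are nonzero because $E(0)=1$.

**Step 3: replacing conjugate roots by one repeated root.** Since $q\equiv1\pmod n$, for every $j\ge0$ we have
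$$(X-\beta_i)^{q^j}=X^{q^j}-\beta_i^{q^j}\equiv X-\beta_i^{q^j}\pmod{X^n-1}.$$
The roots of $f_i$ are the $\beta_i^{q^j}$ with $0\le j<\deg f_i$. Setting $n_i=\mu_i\sum_{0\le j<\deg f_i}q^j$, we obtain
$$\prod_{i=1}^r(X-\beta_i)^{n_i}\equiv E\equiv E_0\pmod{X^n-1}.\tag6$$
Write $n-1=J_1+\dots+J_r$ with integers $J_i\ge\lfloor(n-1)/r\rfloor$. Let $\alpha_1,\dots,\alpha_d$ list each $\beta_i$ exactly $n_i+J_i$ times. Then $n\le d\le n+(2n+1)q^{2n}\le n^{O(n)}$.

**Step 4: the gap.** By Möbius inversion, the coefficient of $\prod_{l\in I}s_l$ in $\Gamma$ is
$$\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\gamma(|I'|)\prod_{l\in I'}\alpha_l^{-1}=\Big(\prod_{l\in I}\alpha_l^{-1}\Big)\,\Lambda\Big(\prod_{l\in I}(X-\alpha_l)\Big).$$
Suppose $I$ omits $j\le\lfloor(n-1)/r\rfloor$ indices. It still contains at least $n_i$ copies of each $\beta_i$. By (6), the polynomial inside $\Lambda$ is congruent to $E_0A$, with $A$ monic of degree $n-1-j$. By (5), the coefficient is nonzero if $j=0$ and zero otherwise. Every other monomial omits at least $\lfloor(n-1)/r\rfloor+1=\lceil n/r\rceil\ge J$ indices. ∎

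*Proof of Theorem 1.* Take the objects of Lemma 6 for a large $k$. Fix an absolute integer $C_0\ge4$ such that $N=n^{C_0n}$ satisfies $N\ge d^2$. Let $\mathcal X=[N]^d$ and $L=N^d$. For $x\in\mathcal X$, let $o(x)\in\{0,1\}^{[d]\times[N]}$ be the indicator of $\{(l,x_l):l\in[d]\}$. Define
$$G=(\mathbb F^*)^{[d]\times[N]}\times\prod_p\mathbb F_p^{\,1+(Nd)^{p-1}},$$
where the first factor is multiplicative and the others are additive.

The first component of $u_x$ has entry $\alpha_l^{-1}$ at $(l,x_l)$ for each $l$, and entry $1$ elsewhere. Its $p$-component is $(1,-o(x)^{\otimes(p-1)})$. For $g=(g^0,(g^p)_p)\in G$, set
$$\psi_{x'}(g)=\prod_{l=1}^dg^0_{l,x'_l}\ \prod_p\omega_p^{\langle g^p,\,(1,\,o(x')^{\otimes(p-1)})\rangle}.$$
This is a homomorphism into $\mathbb F^*$. Put $s_l=\mathbf 1[x_l=x'_l]$ and $w=\sum_ls_l=\langle o(x),o(x')\rangle$. In $\psi_{x'}(u_x)$ the exponent of $\omega_p$ is $1-w^{p-1}$, which equals $\mathbf 1[p\mid w]$ modulo $p$ by Fermat's little theorem. Therefore $\psi_{x'}(u_x)=\Gamma(s)$.

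Let $V$ be the span of the functions of $x$ that depend on at most $d-J$ coordinates. Since $s_1\cdots s_d=\mathbf 1[x=x']$, Lemma 6 gives (4). Also,
$$1\le\dim V\le\binom dJN^{d-J}\le L\,N^{-J/2}.$$

Apply Proposition 5, with uniform inputs and a constant label. Let $m=\lfloor L/2\rfloor$, and let $U$ be the set of inputs missing from $S$, so that $|U|\ge L/2$. Then $Q=Q_U$ and $\ell=\ell_U$ satisfy $\chi(Q)\le1$, $\ell\cdot R_S(Q)=0$ and $\ell\cdot R_D(Q)\ge1/4$. Moreover $1+\mathrm{KL}(Q\|P)\le2LN^{-J/2}\ln|\mathbb F|$ and $m\ge L/3$. For large $k$ this yields
$$\ln\frac m{1+\mathrm{KL}(Q\|P)}\ge\frac J2\ln N-\ln(6\ln|\mathbb F|)\ge\frac{2n^2\ln n}{2+\ln n}-O(\ln^2n)\ge n^2.\tag7$$

It remains to count the types. For large $k$,
$$\ln(4|\mathbb F||G|)\le\ln4+(Nd+1)\ln|\mathbb F|+k\big(1+(Nd)^{k-1}\big)\ln k\le N^{2k}.$$
Since $k=O(\ln n)$, we get $\ln\ln(4|\mathbb F||G|)\le C_1n\ln^2n$ for an absolute $C_1$.

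Given a large $M$, choose the largest $k$ with $C_1n\ln^2n\le\ln\ln M$, and add unused labels to reach exactly $M$ types. The $u_x$ are distinct, so $m\le|G|\le M$. Increasing $k$ by one multiplies $n$ by at most $k+1=O(\ln n)$, so maximality gives $\ln\ln M=O(n\ln^3n)$. Thus $n^2\ge(\ln\ln M)^{2-\varepsilon}$ for large $M$, and (7) completes the proof. ∎

## 6 Proof of the upper bounds

The proof of (1) compares each soft observation with a one-hot vector, which discards the benefit of softness. The following lemma avoids that comparison.

**Lemma 7.** *For every kernel $W$ and every $t\in(0,1]$,*
$$\mathbb E_S\exp\big(tm\,\mathrm{kl}(R_S(W)\|R_D(W))\big)\le g_m\big(t,\chi(W)\big).$$

*Proof.* First let $\mathcal E$ be finite. Write $q=R_S(W)$ and $p=R_D(W)$, and discard the types with $p_j=0$, which almost surely receive no mass. Put
$$\phi_j(z)=\frac{W_j(z)-p_j}{\sqrt{p_j}},\qquad K(z,z')=\langle\phi(z),\phi(z')\rangle,\qquad\Sigma=\mathbb E\,\phi(z)\phi(z)^\top.$$
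Then $\mathbb E\phi=0$ and $\operatorname{tr}\Sigma=\chi(W)$. For any vector $v$,
$$v^\top\Sigma v\le\mathbb E\Big(\sum_jW_j(z)\frac{v_j}{\sqrt{p_j}}\Big)^2\le\mathbb E\sum_jW_j(z)\frac{v_j^2}{p_j}=|v|^2.$$
Hence $0\le\operatorname{tr}\Sigma^l\le\chi(W)$ for all $l\ge1$.

By concavity of the logarithm,
$$m\,\mathrm{kl}(q\|p)=\sum_i\sum_jW_j(z_i)\ln\frac{q_j}{p_j}\le\sum_i\ln\sum_j\frac{W_j(z_i)q_j}{p_j}=\sum_i\ln\Big(1+\frac1m\sum_{i'}K(z_i,z_{i'})\Big).$$
Using $(1+u)^t\le1+tu$ for $u\ge-1$ and expanding the product,
$$e^{tm\,\mathrm{kl}(q\|p)}\le\prod_i\Big(1+\frac tm\sum_{i'}K(z_i,z_{i'})\Big)=\sum_{A\subseteq[m]}\Big(\frac tm\Big)^{|A|}\sum_{f:A\to[m]}\prod_{i\in A}K(z_i,z_{f(i)}).$$
If some $i\in A$ lies outside $f(A)$, then $\phi(z_i)$ occurs exactly once in the last product, which therefore has mean zero. Otherwise $f$ is a permutation of $A$. Its cycles involve independent examples, and a cycle of length $l$ contributes $\operatorname{tr}\Sigma^l\in[0,\chi(W)]$. The sum of $a^{\#\text{cycles}}$ over the permutations of $k$ objects is $a(a+1)\cdots(a+k-1)$. Taking expectations proves the finite case.

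For general $\mathcal E$, take a refining sequence of finite partitions that generates its $\sigma$-algebra. Coarsening does not increase $\chi$, and the coarsened divergences increase to kl. Monotone convergence finishes the proof. ∎

The dependence on $\chi(W)$ has the right order. For finite $\mathcal E$, the central limit theorem shows that $2m\,\mathrm{kl}(q\|p)$ converges in law to $|\mathcal N(0,\Sigma)|^2$, which has mean $\chi(W)$ and variance at most $2\chi(W)$.

*Proof of Theorem 2.* Let $F(h)=tm\,\mathrm{kl}(R_S(h)\|R_D(h))-\ln g_m(t,\chi(h))$, with $F(h)=-\infty$ if $\chi(h)=\infty$. Lemma 7 gives $\mathbb E_S\mathbb E_Pe^F\le1$. By Markov's inequality, $\mathbb E_Pe^F\le1/\delta$ with probability at least $1-\delta$. On that event, the Donsker-Varadhan inequality gives $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln(1/\delta)$ for every $Q$ whose claimed bound is finite. Joint convexity of kl concludes the proof. ∎

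This argument applies to any family of kernels. We now apply it to averages of several hypotheses, in the manner of Maurey's sampling argument and of PAC-Bayes bounds for pairs of voters [15].

*Proof of Corollary 3.* For $\mathbf h=(h_1,\dots,h_T)$, put $\bar W=\frac1T\sum_aW_{h_a}$ and $\bar p=R_D(\bar W)$, and define the kernel $W_{\mathbf h,j}=\frac12(\bar W_j+1/M)$. Let
$$b_j=\frac1{T^2}\sum_{a\ne a'}\mathbb E_z\big[W_{h_a,j}W_{h_{a'},j}\big].$$
Then $\mathbb E_z\bar W_j^2\le\bar p_j/T+b_j$ and $0\le b_j\le\bar p_j$. Therefore
$$\chi(W_{\mathbf h})\le\frac12\sum_j\frac{\mathbb E_z\bar W_j^2}{\bar p_j+1/M}\le\frac12\sum_j\Big(\frac1T+\min\{1,Mb_j\}\Big)\le\frac M{2T}+\frac12\sum_j\sqrt{Mb_j}.$$
Under $Q^{\otimes T}$ we have $\mathbb Eb_j\le\mathbb E_zW_{Q,j}^2$. By Cauchy-Schwarz and (2), $\sum_j(\mathbb E_zW_{Q,j}^2)^{1/2}\le\sqrt{1+\chi(Q)}$. Jensen's inequality now gives
$$\mathbb E_{Q^{\otimes T}}\chi(W_{\mathbf h})\le\tfrac12\Big(M/T+\sqrt{M(1+\chi(Q))}\Big).$$

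For each $T\ge1$, apply Theorem 2 to these kernels with prior $P^{\otimes T}$, $t=1/2$ and failure probability $\delta2^{-T}$. Under $Q^{\otimes T}$, the empirical and true distributions are at total variation distance $\Delta_S(Q)/2$. Write $\kappa=1+\mathrm{KL}(Q\|P)$, which we may assume finite. By Pinsker's inequality and a union bound, with probability at least $1-\delta$, all $T$ and $Q$ satisfy
$$\frac m4\Delta_S(Q)^2\le T\kappa+\frac{\ln2}2\Big(\frac MT+\sqrt{M(1+\chi(Q))}\Big)+\ln\frac1\delta.$$
Take $T=\lceil\sqrt{M/\kappa}\rceil$. The right side is at most
$$\kappa+\ln\frac1\delta+1.35\sqrt{M\kappa}+0.35\sqrt{M(1+\chi(Q))}.$$
By Cauchy-Schwarz, the last two terms sum to at most $1.5\sqrt{M(\kappa+1+\chi(Q))}$. ∎

## 7 Perspectives

In the bound of [1], the number of error types can be replaced by the information carried by each hypothesis. It cannot be replaced by the information carried by their posterior average, even at a polylogarithmic price.

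We have not determined $\rho(M)$, and the gap in (3) is wide. Any better matrix in Proposition 5 would raise the lower bound, and the methods of [13] may well provide one. We also do not know whether Corollary 3 holds for kl in place of squared total variation. Finally, the example of Theorem 1 is algebraic and very large. It limits what a general theorem can assert, and leaves open whether posteriors used in practice, such as Gaussians over network weights, admit a bound in terms of $\chi(Q)$ with only logarithmic dependence on $M$.

## A Proof of the upper bound in Proposition 4

We use the matrix Khintchine inequality [16, Section 7]. For symmetric matrices $H_i$, independent uniform signs $\epsilon_i$ and an integer $r\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\epsilon_iH_i\Big)^{2r}\le(2r-1)^r\operatorname{tr}\Big(\sum_iH_i^2\Big)^r.\tag8$$

Discard the types with $R_D(P)_j=0$. Given $S$, put $a_j=R_S(P)_j+R_D(P)_j$ and
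$$k(h)=\frac1m\sum_{i,j}\frac{W_{h,j}(z_i)W_{P,j}(z_i)}{a_j}.$$
By (2), $\mathbb E_S\mathbb E_Pk\le1+\chi(P)$. Equip functions of $h$ with the Hilbert norm $\|\varphi\|^2=\mathbb E_P[(1+k)\varphi^2]$, and define operators into $\mathbb R^M$ by
$$(A_i\varphi)_j=a_j^{-1/2}\,\mathbb E_P\big[\varphi(h)W_{h,j}(z_i)\big].$$
Cauchy-Schwarz gives
$$\sum_i|A_i\varphi|^2\le m\,\mathbb E_P[k\varphi^2]\le m\|\varphi\|^2,\qquad\langle v,A_i\varphi\rangle^2\le\|\varphi\|^2\sum_j\frac{W_{P,j}(z_i)v_j^2}{a_j}.$$
Thus $\sum_iA_i^*A_i\preceq mI$ and $\sum_iA_iA_i^*\preceq mI$.

Restrict the $A_i$ to the finite-dimensional span of the ranges of their adjoints, and let $H_i=\begin{pmatrix}0&A_i\\A_i^*&0\end{pmatrix}$. Then $\sum_iH_i^2$ has norm at most $m$ and trace $2\operatorname{tr}\sum_iA_iA_i^*\le2mM$. With $r=\lceil\ln2M\rceil$, inequality (8) yields
$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2rm}\,(2M)^{1/(2r)}\le\sqrt{2erm}.$$

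For $Q\le BP$ and $f\in[-1,1]^M$, set $\varphi=dQ/dP$ and $v_j=f_j\sqrt{a_j}$. Then $f\cdot W_Q(z_i)=\langle v,A_i\varphi\rangle$, with $|v|^2\le2$ and $\|\varphi\|^2\le B^2(1+\mathbb E_Pk)$. Since $\Delta_S(Q)=\frac12\sup_ff\cdot(R_S(Q)-R_D(Q))$, symmetrisation and Jensen's inequality give
$$\mathbb E_S\sup_{Q\le BP}\Delta_S(Q)\le\frac1m\,\mathbb E\sup_{Q,f}\sum_i\epsilon_i\,f\cdot W_Q(z_i)\le2\sqrt e\,B\sqrt{\frac{(2+\chi(P))\,r}m}.$$
As $2\sqrt e<4$, the proof is complete. ∎
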